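# Hiring and Retention with Correlated Outcomes: A Square-Root Law for the Value of Screening

Claude

*Autonomous unpublished manuscript*

Employers often judge workers whose outcomes are subject to common shocks or are recorded only as team totals. Index policies then lose their optimality. We determine what screening can achieve in such a workforce. For statistically alike positions and small replacement frictions, its value is given, up to universal constants, by a formula in the square root of the precision matrix of the performance records. The formula becomes asymptotically exact as its value grows. It is attained by a policy that staggers hiring dates and reviews each worker at most once. The no-recall property fails: with $D$ positions, rehiring former workers can multiply the gain from screening by order $D^{1/4}$, and by no more. For arbitrary correlation, in the absence of quits and frictions, one-shot reviews are within a factor $O(\sqrt{\log\log D})$ of optimal.

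## 1. Introduction

Workers seldom produce in isolation. Agents in a call center face the same surges in demand, and the members of a crew leave behind a single record of output. An employer who decides whom to retain must separate each worker's contribution from those of his colleagues. Her own decisions affect this task, because every replacement disturbs the data on which the others are judged.

Arlotto, Chick and Gans (2014) solve the hiring and retention problem when outcomes are independent. The employer (she) runs a Gittins-index rule in each position and never recalls a terminated worker (he). In their experiments, a trial period followed by one decision performs almost as well. They observe that their analysis of multiple workers depends on independence, and they leave correlated outcomes for future work.

This paper studies that case. Let $\Lambda$ be the precision matrix of the employer's records over the effective length of a job. Without replacement frictions, and with $D$ alike positions, the optimal gain per position is of order

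$$\sqrt{\log\Big(\tfrac1D\operatorname{tr}\,(I+\Lambda)^{1/2}\Big)}$$

standard deviations of ability. The square root of the matrix is a consequence of irreversible termination. Under unlimited recall, it is replaced by the matrix itself.

In Section 3 we formulate the problem, with a learning curve, quits and replacement costs. In Section 4 we:

- bound the value of every policy, however often it hires or reviews;
- match the bound with a staggered probation policy, up to constants that do not depend on the number of positions, the correlation, the discount rate or the quit rate;
- identify the exact leading constant when screening is very valuable.

In Section 5 we:

- determine the order of the gain when each worker may serve $R$ spells, for every $R$;
- show that the worst-case price of the no-recall restriction is of order $D^{1/4}$;
- prove a guarantee for one-shot reviews that holds for every precision matrix.

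The examples in Section 6 show that common shocks are nearly harmless, whereas pooling the records of $d$ workers can be as damaging as dividing their precision by $d^2$.

## 2. Literature review

Bayesian models of turnover go back to Jovanovic (1979). Banks and Sundaram (1992), Bergemann and Välimäki (2001) and Arlotto et al. (2014) establish index results for infinite pools of independent arms. Chang and Lai (1987) give the asymptotics of the normal Gittins index, whose leading term we recover when $D=1$. Lee et al. (2026) study hiring for several positions with replacement costs and delays, again with independent, individually observed outputs.

Farias and Madan (2011) and Guha and Munagala (2013) show that, for broad classes of independent arms, irrevocable policies lose only a constant factor. We show that no such constant exists when outcomes are coupled.

Coupled observations appear in other bandit models. Frazier et al. (2009) develop the knowledge gradient for correlated beliefs, and Degenne and Perchet (2016) bound regret under correlated noise. Rejwan and Mansour (2020) recover individual means from sums by using Hadamard designs. These methods return freely to earlier arms. Our policy with recall uses the same weighing-design idea, with random signs.

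Alchian and Demsetz (1972) pose the problem of metering team members, and Holmström (1982) studies incentives and relative evaluation in teams. Meyer (1994) and Ortega (2001) treat task assignment and job rotation as ways to learn about workers. Staggered, irreversible starting dates are also the basis of stepped-wedge experiments (Hussey and Hughes 2007, Xiong et al. 2019), which estimate a common treatment effect. To our knowledge, none of this work characterizes the value of adaptive replacement with coupled outcomes.

Our proofs use Gaussian filtering (Kalman and Bucy 1961), a standard bound on the effective dimension of ridge regression, and chaining. Bounding a selection effect by acquired information is in the spirit of Russo and Zou (2016). Total information is too crude a measure here, because most of it may concern workers who have left.

## 3. The Hiring and Retention Problem with Correlated Outcomes

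An employer staffs $D$ positions in continuous time from an infinite pool. Abilities are unknown and *iid* $N(0,\sigma_0^2)$. Let $\theta_i(t)$ and $\tau_i(t)$ be the ability and tenure of the worker in position $i$. Cumulative output satisfies

$$dZ_i(t)=\{\theta_i(t)+h(\tau_i(t))\}\,dt+[\Sigma^{1/2}dB(t)]_i,$$

where $B$ is a standard Brownian motion in $\mathbb R^D$ and $\Sigma$ is positive definite. The learning curve $h$ is known and nondecreasing, with $h(0)=0$. This is a diffusion analogue of the normal regression model of Arlotto et al. (2014), with payoffs linear in performance.

The employer observes $OZ$, for a known matrix $O$ of full row rank. She sees every position if $O=I$, and only team totals if the rows of $O$ are indicators of teams.

Quits occur in each position according to an independent Poisson process of rate $q\ge0$, and vacancies are filled at once. Terminating and replacing a worker costs $c\ge 0$. The cost of quits does not depend on the policy and is omitted. The discount rate is $r>0$.

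We measure ability in units of $\sigma_0$ and time in units of $1/(r+q)$. Abilities are then standard normal, and $r+q=1$. After subtracting the learning curve and whitening the noise, the employer's data are equivalent to

$$dY(t)=\Lambda^{1/2}\theta(t)\,dt+dW(t), \tag{1}$$

with $W$ a standard Brownian motion. In terms of the original parameters, the *precision matrix* is

$$\Lambda=\frac{\sigma_0^2}{r+q}\,O^{\top}(O\Sigma O^{\top})^{-1}O .$$

Our results allow any positive semidefinite $\Lambda$. We call the positions *alike* if any position can be mapped to any other by a permutation that leaves $\Lambda$ unchanged. Every matrix function of $\Lambda$ then has a constant diagonal.

A *policy* $\pi$ draws a random seed at time 0, which fixes a locally finite set of decision dates. The dates may be arbitrarily dense. On each date she may replace any workers with new hires, using everything she has observed. Until Section 5.1, terminated workers cannot return.

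Let $F_i(t)$ count the terminations in position $i$. The policy's *selection gain* and *termination rate* are

$$G(\pi)=\frac rD\sum_i\mathbb E\int_0^\infty e^{-rt}\theta_i(t)\,dt,\qquad \nu(\pi)=\frac rD\sum_i\mathbb E\int_{[0,\infty)} e^{-rt}\,dF_i(t),$$

and we require $\nu(\pi)<\infty$. An employer who never terminates earns the average reward $\Delta=\int_0^\infty e^{-s}h(s)\,ds$, which we assume is finite. The *value of screening* under $\pi$ is the improvement on this benchmark:

$$V(\pi)=G(\pi)+\frac rD\sum_i\mathbb E\int_0^\infty e^{-rt}h(\tau_i(t))\,dt-c\,\nu(\pi)-\Delta .$$

Terminations can only shorten tenures, so

$$G(\pi)-c\,\nu(\pi)-\Delta\le V(\pi)\le G(\pi)-c\,\nu(\pi). \tag{2}$$

Let $V^*$ and $G^*$ be the suprema over policies. They coincide when $c=0$ and $h=0$.

Throughout, $\kappa$ and $K$ denote positive absolute constants, which may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

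## 4. Structure of a Near-Optimal Policy

Define

$$f(\lambda)=\sqrt{1+\lambda}-1,\qquad \psi(u)=\sqrt{\log(1+u)},\qquad x=\tfrac1D\operatorname{tr}f(\Lambda),$$

and, with $1/0=\infty$,

$$Q=\min\{(1+x)^2,\;1+1/c\},\qquad \Psi=\sqrt{2\log Q}. \tag{3}$$

When $Q$ is large, it is roughly the number of candidates per position whom the employer can both distinguish and afford. Then $\Psi$ approximates the ability of the best of them.

A *staggered probation policy* has parameters $\eta\in(0,1)$, integers $N,m\ge1$, and a pass rate $p\in(0,1/2]$. Let $z$ be the upper $p$-quantile of the standard normal distribution.

1. Time is divided into cycles of length $\eta$. A cycle begins with $N$ consecutive *rounds*, each made of $m$ *slots* of length $w=\eta^2/(Nm)$. Every position is *open* at the start of a cycle.
2. For each position and slot, a date is drawn independently and uniformly from the middle third of the slot. If the position is open, its worker is replaced on that date. The worker hired on the round's last such date is its *candidate*.
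3. At the end of the round, a candidate *passes* if no quit has occurred in his position during the round and his posterior mean exceeds $z\sqrt\ell$. Here $1-\ell$ is his posterior variance. A pass closes the position for the rest of the cycle. In every position that remains open, the worker is replaced.

The posteriors come from a Kalman filter, and no dynamic program is solved. With $N=m=1$ and $p=1/2$, the employer simply hires on random dates and keeps those whose posterior means are positive.

**THEOREM 1 (Square-Root Law).** *There are absolute constants $\kappa,K>0$, and for each $\epsilon>0$ a number $\Psi_\epsilon$ depending only on $\epsilon$, such that the following hold.*

(i) *For every $\Lambda$, we have $V^*\le K\Psi$. If $\Psi\ge\Psi_\epsilon$, then $V^*\le(1+\epsilon)\Psi$.*

(ii) *If the positions are alike, some staggered probation policy has $V(\pi)\ge\kappa\Psi-8c-\Delta$. If $\Psi\ge\Psi_\epsilon$, some such policy has $V(\pi)\ge(1-\epsilon)\Psi-\Delta$.*

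All proofs are in the Appendix.

For alike positions, Theorem 1 gives $G^*\asymp\psi(x)$. It gives $V^*\asymp\Psi$ whenever $8c+\Delta\le\kappa\Psi/2$. Along any sequence of such problems with $\Psi\to\infty$ and $\Delta/\Psi\to0$, we have $V^*/\Psi\to1$, and staggered probation is asymptotically optimal.

To see informally where the square root comes from, consider one team whose total output has precision $\lambda$. Workers can be told apart only by their dates of employment. A cohort of size $k$ shifts output by about $\sqrt k$, which takes time $D/(k\lambda)$ to detect. Testing $D/k$ cohorts in one unit of time therefore requires $k\ge D/\sqrt\lambda$. Only about $\sqrt\lambda$ cohorts can be resolved. Part (i) shows that no adaptive scheme escapes this limit.

## 5. Extensions: Recall and Dissimilar Positions

In this section we set $q=0$ and compare selection gains.

### 5.1. Rehiring Former Workers

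Suppose that a worker may return to his former position and serve up to $R$ separate spells, with $R\in\{1,2,\dots,\infty\}$. Let $G_R^*$ be the optimal selection gain, and define

$$f_R(\lambda)=\frac{\lambda}{1+\sqrt{1+\lambda/R}},\qquad x_R=\tfrac1D\operatorname{tr}f_R(\Lambda).$$

Thus $f_1=f$, $f_\infty(\lambda)=\lambda/2$, and $f_R(\lambda)=Rf(\lambda/R)$ for finite $R$.

**THEOREM 2.** *If the positions are alike, then $G_R^*\asymp\psi(x_R)$, uniformly in $R$, $D$ and $\Lambda$.*

**COROLLARY 1 (Price of No Recall).** *Over all $\Lambda\ne0$ with $D$ alike positions,*

$$\sup_\Lambda\; G^*_\infty/G^*_1\asymp D^{1/4}.$$

With independent outcomes, recall has no value. Here it serves as a measuring device: a worker who comes and goes leaves a distinctive pattern in the records.

### 5.2. Arbitrary Correlation

When positions differ, it may pay to hold some of them fixed while others are screened. One-shot reviews nevertheless remain effective.

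Call a policy *one-shot* if each worker is given, when hired, an end date (possibly infinite) and at most one review date, and can be terminated only on those dates. Staggered probation policies are one-shot. Let $G^{\rm os}$ be the supremum of $G$ over one-shot policies.

**THEOREM 3.** *For every $D$ and every positive semidefinite $\Lambda$,*

$$G^*\le K\sqrt{\log\log(16D)}\;G^{\rm os}.$$

## 6. Examples and the Value of Screening

Let $\sigma^2$ be the variance rate of a worker's idiosyncratic noise, and put $\lambda=\sigma_0^2/\{\sigma^2(r+q)\}$ in the original units. With independent outcomes, $x=f(\lambda)$.

### 6.1. Common Shocks

Let $O=I$ and $\Sigma=\sigma^2I+\sigma_c^2\mathbf 1\mathbf 1^\top$, with $D\ge2$. Then $\Lambda$ has $D-1$ eigenvalues equal to $\lambda$, so

$$(1-1/D)f(\lambda)\le x\le f(\lambda).$$

A common shock of any size therefore costs at most a constant factor of $G^*$. In contrast, the gain of a rule that judges each worker only by his own output tends to zero as $\sigma_c\to\infty$. This follows from Theorem 1 with $D=1$.

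### 6.2. Team Output

Let $\Sigma=\sigma^2I$, and suppose that only the totals of teams of size $d$ are recorded. Each team contributes one nonzero eigenvalue, $\lambda$, so $x=f(\lambda)/d$. Theorem 1 gives

$$G^*\asymp\lambda^{1/4}/\sqrt d\quad\text{for }1\le\lambda\le d^2,\qquad G^*\sim\sqrt{2\log(\lambda/d^2)}\quad\text{as }\lambda/d^2\to\infty.$$

For $\lambda\geq 1$, screening thus yields a fixed fraction of a standard deviation only for teams of size $O(\sqrt\lambda)$. With $q=0$ and unlimited recall, it does so for teams of size up to order $\lambda$. In between, for $1\le R\le\lambda\le d$, Theorem 2 gives $G_R^*\asymp(R\lambda)^{1/4}/\sqrt d$.

Staggering is essential to these results.

**COROLLARY 2.** *For a single team with $q=0$, any policy that replaces all workers or none on each date has*

$$G(\pi)\le K\sqrt{\log(1+\lambda)/D}.$$

Team members who are hired together have identical marginal posteriors. Corollary 2 therefore covers every deterministic rule that compares a common index of each worker's tenure and marginal posterior with a threshold. At $\lambda=D^2$, these rules gain $O(\sqrt{\log D/D})$, while $G^*\asymp1$.

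## 7. Conclusions

Two findings for independent workers fare differently when outcomes are correlated. One-shot reviews remain effective, provided that hiring dates are staggered. The no-recall property fails by a factor that grows with the workforce. The square root of the precision matrix accounts for both conclusions.

The results have limits. We do not identify an exactly optimal policy, and the constants are too loose for numerical prediction. The bounds of Theorem 1 match only when replacement frictions are small relative to $\Psi$. Abilities are normal, the learning curve is common to all workers, and hiring dates can be chosen freely. We do not know whether the factor $\sqrt{\log\log D}$ in Theorem 3 is necessary.

## Appendix. Mathematical Results

We first establish three lemmas and then prove the results in the order in which they were stated. We write $\varphi$ for the standard normal density and $\Lambda_S$ for the principal submatrix on a set $S$ of positions. For $0<w\le1$, we use the elementary inequalities

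$$f(w\lambda)\ge wf(\lambda),\qquad 1+f(w\lambda)\ge\sqrt w\,\{1+f(\lambda)\}. \tag{4}$$

**Preliminaries.** Let $T$ be exponential with rate $r$, and let $\iota$ be a uniformly chosen position, both independent of everything else. Then $G(\pi)=\mathbb E\,\theta_\iota(T)$.

Let $A_i$ be the time elapsed at $T$ since the last quit in position $i$, with $A_i=T$ if there has been none. Since $r+q=1$, $A_i$ is exponential with mean 1. Let $\mathcal W_i$ be the set of workers hired into position $i$ during $[T-A_i,T]$. It contains the incumbent at $T$.

Let $\mathcal E$ be the $\sigma$-field generated by the seed, all quit times, $T$ and $\iota$. It is independent of the abilities and of $W$. Put $\mathcal F_t=\mathcal E\vee\sigma(Y(s):s\le t)$.

Label workers by position and order of hire, and write $\theta_k$ for the ability of worker $k$. His *signature* is the function that equals $\Lambda^{1/2}e_i$ while he works in position $i$ and is zero otherwise. Let $\Gamma_t$ be the Gram matrix of the signatures on $[0,t]$.

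Between successive decision or quit dates, (1) is a linear Gaussian observation with a known design. By induction over these dates, the abilities given $\mathcal F_t$ are normal with covariance $(I+\Gamma_t)^{-1}$, and unhired workers remain independent and standard normal. The Kalman–Bucy equations show that $M_k(t)=\mathbb E[\theta_k\mid\mathcal F_t]$ is a continuous martingale. It starts at zero, and its quadratic variation is the reduction in posterior variance,

$$\ell_k(t)=\mathcal H(\Gamma_t)_{kk}<1,\qquad\text{where }\mathcal H(\Gamma)=I-(I+\Gamma)^{-1}.$$

We need two matrix facts. First, a principal block of the inverse of a positive definite matrix dominates the inverse of that block. Hence, if $\Gamma$ is the Gram matrix on $[0,T]$ of any set of workers containing $k$,

$$\ell_k(T)\le\mathcal H(\Gamma)_{kk}. \tag{5}$$

Second, for positive semidefinite $\Gamma'$ and $\Gamma''$,

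$$\operatorname{tr}\mathcal H(\Gamma'+\Gamma'')\le\operatorname{rank}\Gamma'+\operatorname{tr}\Gamma''. \tag{6}$$

Indeed, $\operatorname{tr}\mathcal H(\Gamma')\le\operatorname{rank}\Gamma'$, and the derivative of $\operatorname{tr}\mathcal H(\Gamma'+s\Gamma'')$ in $s$ is $\operatorname{tr}[(I+\Gamma'+s\Gamma'')^{-2}\Gamma'']\le\operatorname{tr}\Gamma''$.

Let $L_i(n)$ be the sum of the $n$ largest values of $\ell_k(T)$ over $k\in\mathcal W_i$, or of all of them if there are fewer than $n$.

LEMMA 1. *Consider any policy with at most $R$ spells per worker, where $q=0$ if $R>1$. For every set $S$ of positions and every $n\ge1$,*

$$\sum_{i\in S}\mathbb E L_i(n)\le13\sqrt n\,\operatorname{tr}f_R(\Lambda_S).$$

*Proof.* Fix a sample path, and select the workers who appear in the sums $L_i(n)$, $i\in S$. Measure time backward from $T$. A selected worker $k$ in position $i$ then works on a set $E_k\subseteq[0,A_i]$ made of at most $R$ intervals.

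The Gram matrix of the selected workers is unchanged if we take their signatures to be $\Lambda_S^{1/2}e_i\mathbf 1_{E_k}$. For a pair $(\lambda,v)$ in an orthonormal eigenbasis of $\Lambda_S$, the corresponding component is $\sqrt\lambda\,v_i\mathbf 1_{E_k}$.

For each eigenpair choose a subspace $\mathcal L_v\subset L^2[0,\infty)$, and split that component into its projections on $\mathcal L_v$ and $\mathcal L_v^\perp$. By (5) and (6),

$$\sum_{i\in S}L_i(n)\le\sum_{(\lambda,v)}\Big\{\dim\mathcal L_v+\lambda\sum_{i\in S}v_i^2\sum_{k\text{ selected in }i}\operatorname{dist}(\mathbf 1_{E_k},\mathcal L_v)^2\Big\}. \tag{7}$$

If $\mathcal L_v=\{0\}$, the term in braces has expectation at most $\lambda$, because the sets $E_k$ in one position are disjoint and $\mathbb EA_i=1$.

Alternatively, for $\lambda>0$ and $R<\infty$, put $P=\lceil\sqrt{nR\lambda}\,\rceil$ and $s_j=j/(P-j)$ for $0\le j<P$. Let $\mathcal L_v$ be spanned by the functions $\mathbf 1_{[0,s_j]}$, so that its dimension is $P-1$.

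The numbers $s_j/(1+s_j)=j/P$ are evenly spaced. Rounding any $s\ge0$ down to the grid $\{s_j\}$ therefore moves it by at most $(1+s)^2/P$. Rounding the endpoints of $E_k$ gives

$$\operatorname{dist}(\mathbf 1_{E_k},\mathcal L_v)^2\le2R(1+A_i)^2/P.$$

Since $\mathbb E(1+A_i)^2=5$, the term in braces has expectation at most $P-1+10nR\lambda/P\le11\sqrt{nR\lambda}$.

Use the better choice for each eigenpair. The result follows because $1+\sqrt{1+\lambda/R}\le2+\sqrt{\lambda/R}$ implies $\min\{\lambda,11\sqrt{R\lambda}\}\le13f_R(\lambda)$. $\square$

LEMMA 2. *Let $i$ be a fixed position or $i=\iota$. Let $\ell_i^*$ be the value of $\ell_k(T)$ for its incumbent at $T$. Suppose that $\mathbb EL_i(n)\le\mu n^\alpha$ for all $n\ge1$, with $\alpha\in\{1/2,3/4\}$.*

(i) *For every $y\ge0$,*

$$\mathbb E\,\theta_i(T)\le4y\,\mathbb E\sqrt{\ell_i^*}+K\psi(\mu e^{-y^2/8}).$$

(ii) *If $\alpha=1/2$, then $\mathbb E\,\theta_i(T)\le(2+o(1))\psi(\mu)$ as $\mu\to\infty$, uniformly over problems and policies.*

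*Proof.* Fix $\beta\in(0,1)$, and put $b_j=\beta^j$ for $j\ge0$. Let $t_k(b)$ be the minimum of $T$ and the first time $\ell_k$ reaches $b$. Define

$$\xi_{kj}=M_k(t_k(b_j))-M_k(t_k(b_{j+1})),\qquad \Xi_j=\max_{k\in\mathcal W_i}\xi_{kj}/\sqrt{b_j}.$$

Then $M_k(T)=\sum_j\xi_{kj}$, and $\xi_{kj}=0$ unless $\ell_k(T)\ge b_{j+1}$.

Let $N_j$ count the members of $\mathcal W_i$ with $\ell_k(T)\ge b_{j+1}$. Since $b_{j+1}\min\{N_j,n\}\le L_i(n)$,

$$\mathbb E\min\{N_j,n\}\le\mu n^\alpha/b_{j+1}.$$

Order these workers by the time at which they reach $b_{j+1}$, breaking ties by label. Given $\mathcal E$, membership in $\mathcal W_i$ is known at hiring. The event that $k$ is among the first $n$ therefore belongs to $\mathcal F_{t_k(b_{j+1})}$.

The increment $\xi_{kj}$ has quadratic variation at most $b_j$. By the exponential martingale inequality, its conditional probability of exceeding $s\sqrt{b_j}$ is at most $e^{-s^2/2}$. Taking $n=\lceil e^{s^2/2}\rceil$, we obtain, for $s>0$,

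$$\mathbb P(\Xi_j>s)\le\mathbb P(N_j\ge n)+e^{-s^2/2}\,\mathbb E\min\{N_j,n\}\le\frac{3\mu}{b_{j+1}}\,e^{-(1-\alpha)s^2/2}. \tag{8}$$

For (i), take $\beta=1/4$. The numbers $\sqrt{b_j}$ with $b_{j+1}\le\ell_i^*$ sum to at most $4\sqrt{\ell_i^*}$. The incumbent's posterior mean is therefore at most

$$4y\sqrt{\ell_i^*}+\sum_j2^{-j}(\Xi_j-y)^+.$$

Put $\mu'=\mu e^{-y^2/8}$ and $a_j=12\mu'4^j$. By (8) and $(y+s)^2\ge y^2+s^2$, we have $\mathbb E(\Xi_j-y)^+\le g(a_j)$, where

$$g(a)=\int_0^\infty\min\{1,ae^{-s^2/8}\}\,ds\le\min\Big\{3a,\;3+\sqrt{8\log^+a}\Big\}.$$

If $\mu'\ge1$, then $\sum_j2^{-j}g(a_j)\le K(1+\sqrt{\log\mu'})$. If $0<\mu'<1$, the sum equals $\sqrt{12\mu'}\sum_jg(a_j)/\sqrt{a_j}$. This is at most $K\sqrt{\mu'}$, because $g(a)/\sqrt a\le K\min\{a^{1/2},a^{-1/4}\}$ and the $a_j$ form a geometric sequence. Both bounds are at most $K\psi(\mu')$, and the case $\mu'=0$ is trivial.

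For (ii), let $\mu\ge1$. Integrating (8) gives $\mathbb E\,\Xi_j^+\le2\sqrt{\log(3\mu\beta^{-j-1})}+2$. Multiplying by $\sqrt{b_j}$ and summing,

$$\mathbb E\,\theta_i(T)\le\frac{2\sqrt{\log\mu}}{1-\sqrt\beta}+K_\beta,$$

where $K_\beta$ depends only on $\beta$. Let $\mu\to\infty$ and then $\beta\to0$. $\square$

LEMMA 3. *Consider a round of $m$ slots of length $w\le1$, run as in steps 2–3 of Section 4, during which only positions in $S$ can change hands. Let $i\in S$ be open, with $a=f(w\Lambda_S)_{ii}>0$. Condition on the history before the round and on there being no quit in position $i$ during it. Then its candidate $k$ passes with probability $p$, and*

$$\mathbb E[\theta_k\mathbb 1(k\text{ passes})]\ge\varphi(z)\Big(1+\frac1m+\frac{10m}a\Big)^{-1/2}.$$

*Proof.* Let $U_j$ be position $i$'s replacement date in slot $j$. Summing over the eigenpairs of $\Lambda_S$, define the $\mathbb R^S$-valued function

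$$\chi^j(t)=\sum_{(\lambda,v)}f(w\lambda)\,v_i\,v\,\Big(1-\frac{|t-U_j|}{\delta_\lambda}\Big)^+,\qquad\delta_\lambda=\frac w{3\sqrt{1+w\lambda}}.$$

It vanishes outside the interior of slot $j$ and takes values in the range of $\Lambda_S$. The tent function in this sum has squared integral $2\delta_\lambda/3$, and its derivative has squared integral $2/\delta_\lambda$. Since $f(u)\le\sqrt{1+u}$ and $f(u)\sqrt{1+u}\le u$, we obtain

$$\chi^j_i(U_j)=a,\qquad\int|\chi^j|^2\,dt\le\tfrac29wa,\qquad\int(\dot\chi^j)^\top\Lambda_S^+\dot\chi^j\,dt\le6a, \tag{9}$$

where $\Lambda_S^+$ is the pseudoinverse.

Put $\chi=\sum_j(j/m)\chi^j$, and form the statistic

$$X=-\int\dot\chi^\top\Lambda_S^+\,[\Lambda^{1/2}dY]_S.$$

Abilities outside $S$ are constant during the round and integrate to zero. Integration by parts gives

$$X=\sum_{i'\in S}\sum_t\chi_{i'}(t)\{\theta_{i'}(t)-\theta_{i'}(t-)\}+\text{noise}, \tag{10}$$

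where the noise is normal with variance at most $6ma$.

Let $t_0$ be the start of the round. Given $\mathcal F_{t_0}$, the round's schedule is fixed and the abilities are normal with covariance at most $I$. The candidate's ability is standard normal and independent of the others.

In (10), the candidate has coefficient $a$, and each of his $m$ predecessors in position $i$ has coefficient $-a/m$. In another position $i'$, each worker's coefficient is a difference of two values of $\chi_{i'}$. These coefficients have squared sum at most $4\sum_t\chi_{i'}(t)^2$, where $t$ ranges over that position's quits and drawn dates, whether used or not. Thus $\operatorname{Cov}(\theta_k,X\mid\mathcal F_{t_0})=a$, and

$$\operatorname{Var}(X\mid\mathcal F_{t_0})\le\mathcal V:=a^2(1+1/m)+6ma+4\sum_{i'\in S\setminus\{i\}}\sum_t\chi_{i'}(t)^2.$$

The variable $\mathcal V$ depends only on the round's dates and quits, which are independent of the earlier history. In each other position they have intensity at most $3/w+q\le4/w$, independently of the $U_j$. By (9),

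$$\mathbb E\mathcal V\le a^2(1+1/m)+10ma.$$

Given $\mathcal F_{t_0}$, the candidate's posterior mean at his review is $N(0,\ell)$. The full data explain at least as much variance as $X$, so $\ell\ge a^2/\mathcal V$. He therefore passes with conditional probability $p$, and the conditional expectation of $\theta_k\mathbb 1(k\text{ passes})$ is $\varphi(z)\sqrt\ell$. Jensen's inequality gives $\mathbb E\sqrt\ell\ge a/\sqrt{\mathbb E\mathcal V}$. $\square$

**Proof of Theorem 1.** (i) Lemma 1, applied to all positions, gives $\mathbb EL_\iota(n)\le13x\sqrt n$. Lemma 2 with $y=0$ then gives $G^*\le K\psi(x)$, and its second part gives $G^*\le(2+o(1))\psi(x)$ as $x\to\infty$. By (2), this proves (i) when $Q=(1+x)^2$.

Now suppose that $Q=1+1/c$. A termination at time $t$ adds a worker to $\mathcal W_i$ exactly when $T\ge t$ and no quit occurs in $(t,T]$. This has probability $re^{-rt}$, so $\mathbb E|\mathcal W_\iota|=1+\nu$, where $\nu=\nu(\pi)$.

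Whether a worker belongs to $\mathcal W_\iota$ is independent of his ability. For $s>0$, Jensen's inequality therefore gives

$$e^{sG(\pi)}\le\mathbb E\sum_{k\in\mathcal W_\iota}e^{s\theta_k}=e^{s^2/2}(1+\nu).$$

Optimizing over $s$ and using (2), we get $V(\pi)\le\sqrt{2\log(1+\nu)}-c\nu$.

Since $1+\nu\le(1+1/c)(1+c\nu)$, the right side is at most $\Psi+\sqrt{2c\nu}-c\nu\le\Psi+1/2$. This suffices when $c\le1$, since then $\Psi>1$. When $c>1$, it is at most $\sqrt{2\nu}-c\nu\le1/(2c)\le\Psi$.

(ii) We may assume that $\Lambda\ne0$. Consider a staggered probation policy. Given $\mathcal E$, every worker other than a reviewed candidate has his dates of employment fixed when he is hired. He thus contributes zero to expected ability. A reviewed candidate contributes zero before his review and a nonnegative amount afterward. We obtain a lower bound by counting only candidates who pass, and only after the cycle's last round.

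Position $i$ has no quit during a given cycle with probability at least $e^{-\eta}$. On that event, it is open in round $n$ with probability $(1-p)^{n-1}$. The times after the last round of each cycle carry a fraction at least $e^{-\eta}(1-\eta)$ of the discount weight. Lemma 3, with $S$ the set of all positions, gives

$$G(\pi)\ge e^{-2\eta}(1-\eta)\{1-(1-p)^N\}\,\frac{\varphi(z)}p\,\Big(1+\frac1m+\frac{10m}a\Big)^{-1/2}. \tag{11}$$

Because the positions are alike, (4) implies that $a\ge\max\{wx,\ \sqrt w(1+x)-1\}$. There are at most $N(m+1)$ terminations per position in a cycle, so

$$\nu(\pi)\le\frac{rN(m+1)}{1-e^{-r\eta}}\le\frac{2N(m+1)}\eta. \tag{12}$$

Fix $\eta$ and $m$, and let $Q\to\infty$, with $N=\lfloor Q/\log Q\rfloor$ and $p=(\log N)/N$. Then:

- $a\ge\eta\sqrt{Q/(Nm)}-1\to\infty$;
- $(1-p)^N\to0$;
- $\varphi(z)/p\ge z$ and $z/\Psi\to1$;
- $c\,\nu(\pi)\to0$, by (12) and $c\le1/(Q-1)$.

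These limits are uniform in all other parameters. Hence

$$\liminf\,\{G(\pi)-c\,\nu(\pi)\}/\Psi\ge e^{-2\eta}(1-\eta)(1+1/m)^{-1/2}.$$

Choosing $\eta$ small and $m$ large, and using (2), proves the second claim of (ii). It also proves the first claim when $\Psi\ge\Psi_{1/2}$.

For $\Psi<\Psi_{1/2}$, take $N=m=1$ and $\eta=p=1/2$. Then $a\ge x/4\ge\Psi^2/16$. By (11),

$$G(\pi)\ge\frac{\varphi(0)}{2e}\,\frac{\Psi}{\sqrt{2\Psi^2+160}}\ge\kappa\Psi.$$

By (12), $\nu(\pi)\le8$, and (2) completes the proof. $\square$

**Proof of Theorem 2.** Lemmas 1 and 2 give $G_R^*\le K\psi(x_R)$. The lower bound for $R=1$ follows from Theorem 1, and that for $R=\infty$ follows by letting $R\to\infty$. So let $2\le R<\infty$ and $\Lambda\neq0$.

Put $m=R-1$ and $N=\lceil x_R\rceil$. Divide $[0,1]$ into $N$ rounds, each with $m$ slots of length $w=1/(Nm)$. In each round, every open position receives two new workers, one of whom is designated the candidate. In each slot, an independent fair coin selects who works first, and the two swap at an independent uniform date in the middle third.

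The candidate is reviewed at the end of the round, with $p=1/(2N)$. If he passes, he stays forever. Positions still open at time 1 receive a permanent new hire. No worker serves more than $m+1=R$ spells.

Let $\varepsilon_{ij}=1$ if position $i$'s candidate works second in slot $j$, and let $\varepsilon_{ij}=-1$ otherwise. Repeat the proof of Lemma 3 with $\chi=\sum_j\varepsilon_{ij}\chi^j$. Changes at slot boundaries contribute nothing to (10), since $\chi$ vanishes there.

The two workers in position $i$ have coefficients $\pm ma$. Those in another open position $i'$, whose swap dates are $U_{i'j}$, have coefficients

$$\pm\sum_j\varepsilon_{ij}\varepsilon_{i'j}\chi^j_{i'}(U_{i'j}).$$

The random signs remove the cross terms in the expected square. By (9), all other positions together contribute at most $4ma/3$ to the expected variance. Hence $\mathbb E\mathcal V\le2m^2a^2+10ma$, and

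$$\mathbb E\sqrt\ell\ge\{2+10/(ma)\}^{-1/2}.$$

By concavity and $f_m\ge(m/R)f_R\ge f_R/2$,

$$ma=f_m(\Lambda/N)_{ii}\ge x_R/(2N)\ge\min\{x_R,1\}/4.$$

With $p=1/(2N)$, standard normal tail bounds give

$$1-(1-p)^N\ge1-e^{-1/2},\qquad\varphi(z)/p\ge\kappa\sqrt{\log(1+N)}. \tag{13}$$

Expected ability is nonnegative at all times, as in the proof of Theorem 1. After time 1 it is at least $\kappa\min\{\sqrt{x_R},1\}\sqrt{\log(1+N)}\ge\kappa\psi(x_R)$. Since $r=1$, those times have discount weight $e^{-1}$. $\square$

**Proof of Corollary 1.** Let $\bar\lambda=\operatorname{tr}\Lambda/D$. The function $f$ is subadditive, and $f(\lambda)/\sqrt\lambda$ is increasing. Hence $x_1\ge f(D\bar\lambda)/D\ge f(\bar\lambda)/\sqrt D$. By concavity of the logarithm,

$$\psi(x_1)^2\ge\frac{\log(1+\bar\lambda)}{2\sqrt D}\ge\frac{\psi(x_\infty)^2}{2\sqrt D}.$$

Theorem 2 gives the upper bound. For $\Lambda=\mathbf 1\mathbf 1^\top$, we have $x_\infty=1/2$ and $x_1\asymp D^{-1/2}$, which gives the lower bound. $\square$

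**Proof of Theorem 3.** Here $r=1$. Fix a policy $\pi$, and define

$$u_i=\frac1{140}\sup_{n\ge1}n^{-3/4}\,\mathbb EL_i(n).$$

The supremum is at most $2^{3/4}\sum_{j\ge0}2^{-3j/4}\mathbb EL_i(2^j)$. Since $13\cdot2^{3/4}/(1-2^{-1/4})<140$, Lemma 1 gives

$$u(S):=\sum_{i\in S}u_i\le\operatorname{tr}f(\Lambda_S)\quad\text{for every }S. \tag{14}$$

Put $H=1+5\log D$ and $y=\sqrt{8\log(140H^2)}$, so that $y\le K\sqrt{\log\log(16D)}$. By Lemma 2,

$$D\,G(\pi)\le4y\sum_i\mathbb E\sqrt{\ell_i^*}+K\sum_i\psi(u_i/H^2). \tag{15}$$

It suffices to bound each of the two sums by $KD\,G^{\rm os}$.

*Step 1: the first sum.* For $s\in(0,\infty)^D$, let $\Gamma(s)_{ij}=\Lambda_{ij}\min\{s_i,s_j\}$. The incumbents at $T$ have Gram matrix $\Gamma(\tau(T))$. For $b\ge1$, we have $\mathcal H(b\Gamma)\preceq b\mathcal H(\Gamma)$. Applying (5) and taking $b=1+T$ gives

$$\sum_i\mathbb E\sqrt{\ell_i^*}\le\mathbb E\sqrt{1+T}\;\sup_{s\in(0,1]^D}\sum_i\sqrt{\mathcal H(\Gamma(s))_{ii}}. \tag{16}$$

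Given $s\in(0,1]^D$, replace the initial worker in position $i$ at time $2-s_i$. At time 2, retain each new worker forever if his posterior mean is positive, and otherwise replace him once more. This policy is one-shot.

Let $\theta_i'$ and $\theta_i''$ be the abilities of the first and second workers in position $i$. Consider the data $\{dY(1+t)-dY(t)\}/\sqrt2$ for $0\le t\le1$. They observe the independent standard normals $(\theta_i''-\theta_i')/\sqrt2$ in unit white noise, with Gram matrix $\Gamma(s)$. They are independent of the sums $\theta_i''+\theta_i'$, so they explain variance $\mathcal H(\Gamma(s))_{ii}/2$ of $\theta_i''$. The full data explain at least as much. Therefore

$$D\,G^{\rm os}\ge\frac{e^{-2}\varphi(0)}{\sqrt2}\sum_i\sqrt{\mathcal H(\Gamma(s))_{ii}}.$$

Together with (16), this bounds the first sum in (15).

*Step 2: screening in successive groups.* Let $P_1,P_2,\dots$ be disjoint sets of positions. Let $S_g\supseteq P_g$, and let the lengths $t_g>0$ sum to at most 1. Suppose that $0<d_i\le t_gf(\Lambda_{S_g})_{ii}$ for $i\in P_g$. We claim that

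$$D\,G^{\rm os}\ge\kappa\sum_g\sum_{i\in P_g}\psi(d_i). \tag{17}$$

Give each group its own window of length $t_g$ in $[0,1]$, during which all other positions are left unchanged. Within that window, run single-slot rounds of lengths $t_g/\{n(n+1)\}$, $n=1,2,\dots$. Position $i$ takes part, until a candidate passes, in the first $N_i=\lceil\sqrt{d_i}\,\rceil$ rounds, with pass rate $1/(2N_i)$. Passing is permanent.

By (4), Lemma 3 applies in each of these rounds with $S=S_g$ and

$$a\ge\frac{d_i}{N_i(N_i+1)}\ge\frac{\min\{d_i,1\}}6.$$

By (13), the position's expected ability after time 1 is at least $\kappa\min\{\sqrt{d_i},1\}\sqrt{\log(1+N_i)}\ge\kappa\psi(d_i)$. It is nonnegative earlier. This proves (17).

*Step 3: the second sum.* We split the positions with $u_i>0$ into three classes and bound each contribution separately.

First take those with $u_i\ge D^2$. Use singleton sets $P_g=S_g$ and windows of length $1/D$. By (14), we may take $d_i=u_i/D\ge\sqrt{u_i}$, so that $\psi(d_i)\ge\psi(u_i)/\sqrt2$. Then (17) bounds their contribution.

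Let $\bar u<D^2$ be the largest remaining value. The positions with $u_i<\bar u/D^4$ contribute at most $\sqrt{\bar u}/D\le K\psi(\bar u)$. This is bounded by applying (17) to a single position with value $\bar u$, using a window of length 1.

It remains to treat the set $P$ of positions with $\bar u/D^4\le u_i\le\bar u$. For any ordering of any nonempty subset of $P$, comparison with an integral gives

$$\sum_j\frac{u_j}{u_1+\dots+u_j}\le1+\log D^5=H. \tag{18}$$

Start with $S_1=P$. Given a nonempty set $S_g$, order its members so that $\rho_j=f(\Lambda_{S_g})_{jj}/u_j$ is nonincreasing. By (14), $\sum_j\rho_ju_j\ge u(S_g)$. By (18), some $j$ therefore satisfies

$$\rho_j(u_1+\dots+u_j)\ge u(S_g)/H.$$

Let $P_g$ consist of the first $j$ members, and put

$$t_g=\frac{u(P_g)}{H\,u(S_g)},\qquad S_{g+1}=S_g\setminus P_g.$$

For $i\in P_g$, we then have $t_gf(\Lambda_{S_g})_{ii}\ge t_g\rho_ju_i\ge u_i/H^2$.

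Continue until $P$ is exhausted. Applying (18) in the reverse order of removal shows that $\sum_gu(P_g)/u(S_g)\le H$, so $\sum_gt_g\le1$. Hence (17), with $d_i=u_i/H^2$, bounds the contribution of $P$. Substituting in (15) and taking the supremum over $\pi$ completes the proof. $\square$

**Proof of Corollary 2.** Under such a policy, the normalized totals $\zeta=D^{-1/2}\sum_i\theta_i$ of successive teams are *iid* standard normal. The employer's data are equivalent to $\sqrt\lambda\,\zeta\,dt+dW$, with $W$ a scalar Brownian motion, and average ability is $\zeta/\sqrt D$. Theorem 1 for one position, with $c=0$ and $h=0$, gives

$$G(\pi)\le K\psi(f(\lambda))/\sqrt D\le K\sqrt{\log(1+\lambda)/D}.\qquad\square$$
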